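# Teaching Related Concepts to a Forgetful Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can an efficient teacher do when one flashcard refreshes several concepts? Hunziker et al. posed the problem of maximizing a forgetful learner's average recall over $T$ steps. Their model allows related concepts, but their general guarantee is data-dependent. We give worst-case guarantees when each card reviews an arbitrary set of concepts and the memory model is known.

Let $F^*$ be the utility of the best adaptive teacher. Consider half-life regression learners whose half-lives are at least one step, never shrink, and grow at least as much after a success as after a failure. We prove three results for these learners.

1. A polynomial-time randomized teacher keeps average forgetting within a constant factor of the optimum, up to an additive $O(1/T)$. It uses no feedback and does not know $T$.
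2. There is a sharp computational threshold at $F^*=1/2$. If $F^*\ge 1/2+\epsilon$, utility $\Omega(\epsilon^5)$ is efficiently achievable. It is NP-hard to distinguish $F^*\ge1/2-\epsilon$ from $F^*\le\epsilon$.
3. The best polynomial-time approximation ratio for utility is $\Theta(\log T)$, unless NP has quasi-polynomial-time algorithms.

The first result extends to a general class of memory models defined by monotonicity and scaling conditions, which includes power-law and trace-sum models.

## 1 Introduction

Practice material seldom isolates one concept. A sentence in a language course exercises several words, and a compound word reminds the learner of its parts. A teacher therefore has to decide which material to use together with how often to repeat it. The two decisions interact, since concepts on the same card may need very different amounts of repetition.

Hunziker et al. [1] formulated the teaching of multiple concepts as a stochastic sequence optimization problem, in which the recall of one concept may depend on the cards shown for others. They proved that the problem is NP-hard, and bounded the performance of a greedy teacher through two data-dependent quantities. Their explicit guarantees concern independent concepts whose memory does not depend on the learner's answers. Later work on exercises that involve several skills has proposed heuristics and tested them in simulation [2, 3]. To our knowledge, no worst-case guarantee is known for related concepts whose memories both decay and strengthen.

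This paper addresses the following question: *when cards overlap, which levels of recall can a computationally efficient teacher attain?*

### 1.1 Overview of our approach

For the half-life regression (HLR) learners described in the abstract, the answer depends on the optimal utility $F^*$.

| Optimum | Achieved in polynomial time | Limit |
|---|---|---|
| $F^*=1-\epsilon$ | $1-O(\epsilon+1/T)$ (Theorem 2) | some constant factor is necessary, by [4] |
| $F^*\ge\frac12+\epsilon$ | $\Omega(\epsilon^5)$ (Theorem 3) | at $\frac12-\epsilon$, any constant is NP-hard (Theorem 1a) |
| arbitrary | $\Omega(F^*/\log T)$ (Theorem 4) | tight unless NP is in quasi-polynomial time (Theorem 1b) |

The objective is not submodular, so the algorithms rest on a different property. A maximal inequality shows that, at most times, no arrangement of $k$ reviews does much better than $k$ evenly spaced reviews. This reduces the sequential problem to one linear program per time scale. The teacher then replays the solutions of these programs at random.

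The threshold $1/2$ comes from averaging over time: a steadily reviewed concept has, on average, received half of its eventual reviews. If the optimum exceeds $1/2$, a steady fractional schedule therefore has reviews to spare, and these pay for rounding. Below $1/2$, we construct concepts at $\Theta(\log T)$ levels of difficulty. One hidden schedule serves all levels, and without it a teacher gains only the equivalent of a constant number of levels.

## 2 The Teaching Model

### 2.1 Problem setup

There are $n$ concepts and $m$ cards $S_1,\dots,S_m\subseteq[n]$. At each step $t=1,\dots,T$ the teacher shows one card, and every concept on that card is *reviewed*. Cards may be repeated.

Let $g_i(t)$ be the probability of recalling concept $i$ at time $t+1$, given the history through step $t$. A review of $i$ at step $t+1$ succeeds with probability $g_i(t)$, and the teacher sees the outcome. Outcomes for different concepts on a card may be correlated.

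For $m=n$ this is an instance of the model of [1], and singleton cards give its independent case. Polynomial time means polynomial in $T$ and the size of the instance. We treat real numbers as exact, since rounding them to polynomially many bits affects only constants.

### 2.2 Learner's memory model

At step $t$, a review made at step $s\le t$ has *age* $t+1-s$. We list the ages of a concept's reviews in increasing order as $A=(A_1,A_2,\dots)$.

In the HLR model [5, 1], $g_i=0$ before the first review. Afterwards,
$$g_i=2^{-A_1/h_i},\qquad h_i=2^{a_in_++b_in_-+c_i},$$
where $n_+$ and $n_-$ count the successful and failed reviews of $i$. We call the learner **standard** if $a_i\ge b_i\ge0$ and $c_i\ge0$ for all $i$. The simulations and user studies in the main text of [1] use standard learners.

Our main algorithm applies to a wider class.

**Definition 1 (Reference curve).** A *reference curve* of order $p>0$ maps finite increasing lists of positive reals to $[0,1]$, and satisfies:

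- **(G1)** $G(A')\ge G(A)$ if $|A'|\ge|A|$ and $A'_q\le A_q$ for all $q\le|A|$.
- **(G2)** $G(\lambda A)\ge G(A)^{\lambda^p}$ for all $\lambda\ge1$.

A learner is **age-based** if $g_i=G_i(A)$ for reference curves $G_i$ of a common order $p$.

Condition (G1) says that more reviews, and more recent reviews, do not hurt. Condition (G2) limits the effect of stretching time. The following are reference curves, with $G(\emptyset)=0$:

- The exponential curve $2^{-A_1/h(|A|)}$ and the power law $(1+A_1/h(|A|))^{-d}$, for any positive nondecreasing $h$ and $d>0$. Both have order 1.
- The trace-sum curve $1/(1+(\vartheta/Z)^{\alpha})$ with $Z=\sum_qA_q^{-d}$ and $\vartheta,\alpha,d>0$. This is the ACT-R model with a fixed decay exponent [6]. It has order $\alpha d$.

For the power law and the trace sum, (G2) is Bernoulli's inequality.

We next allow recall to depend on outcomes. A teacher works in *drills of length $\rho$* if, for each $u$, it shows a single card throughout steps $(u-1)\rho+1,\dots,u\rho$.

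**Definition 2 (Regular learner).** A learner is *$(p,\rho)$-regular* if each concept $i$ has a reference curve $G_i$ of order $p$ such that:

- **(R1)** Under every history, $g_i\le G_i(A)$.
- **(R2)** When the teacher works in drills of length $\rho$, each drill that reviews $i$ can be declared *effective* or not at its end. It is effective with probability at least $1/2$, given its card and the preceding history. At all times $g_i\ge G_i(A')$, where $A'$ lists the ages of the first steps of the effective drills so far.

There are three main examples.

- Age-based learners are $(p,1)$-regular.
- Standard HLR learners are $(1,2)$-regular. Take $G_i(A)=2^{-A_1/2^{c_i+a_i|A|}}$, and call a drill effective if its second review succeeds. This has probability at least $1/2$ because $h_i\ge1$.
- A trace-sum learner is $(\alpha d,\rho)$-regular if each trace carries a weight in $[1/\rho,1]$. The weight may depend arbitrarily on the card, the outcome and the spacing. Here every drill is effective.

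### 2.3 The teaching objective

As in [1], the utility of a policy $\pi$ is
$$F(\pi)=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\mathbb E\,g_i(t).$$
Let $F^*$ be the maximum over all adaptive policies. We call $1-F(\pi)$ the *forgetting* of $\pi$. Our first theorem limits what an efficient teacher can achieve. All proofs are in the appendix.

**Theorem 1.** *Fix $\epsilon\in(0,1/4)$.*

*(a) It is NP-hard to distinguish $F^*\ge1/2-\epsilon$ from $F^*\le\epsilon$, even for HLR learners with $a_i=b_i>0$ and $c_i=0$.*

*(b) For the same learners and some constant $C_\epsilon$, no polynomial-time algorithm distinguishes $F^*\ge1/2-\epsilon$ from $F^*\le C_\epsilon/\log T$, unless NP has quasi-polynomial-time algorithms.*

*(c) For HLR learners with $a_i>0$, $c_i\ge0$ and arbitrarily negative $b_i$, it is NP-hard to distinguish $F^*\ge1-\epsilon$ from $F^*\le\epsilon$.*

In (a) and (b), the utility of a sequence does not depend on the outcomes and is easy to evaluate. These parts therefore also rule out efficient teachers. For randomized teachers, one uses the corresponding randomized complexity assumptions.

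## 3 Teaching Algorithm and Analysis

Assume that the curves $G_i$ can be evaluated efficiently. The forgetting left by $k$ reviews, evenly spaced over a duration $t$, is
$$\psi_i(k,t)=1-G_i(t/k,\,2t/k,\,\dots,\,t),\qquad \psi_i(0,t)=1-G_i(\emptyset).$$
For an integer $t$, let $\breve\psi_i(\cdot,t)$ be the lower convex envelope on $[0,t]$ of the values at $k=0,\dots,t$. Consider the linear program
$$\Lambda_t=\min\Big\{\sum_i\breve\psi_i\Big(\sum_{j:\,i\in S_j}x_j,\ t\Big)\ :\ x\ge0,\ \sum_jx_j=t\Big\},\tag{1}$$
and let $x^t$ be an optimal solution.

> **Algorithm 1 (Multiscale replay).** Set $B=16(\lceil p\rceil+2)$. For $u=1,2,\dots$:
>
> 1. Give card $j$ probability $\frac Bu\sum_t x^t_j$, where the sum is over $t\in\{2,4,8,\dots\}$ with $2Bt\le u$.
> 2. Assign the remaining probability to an arbitrary card.
> 3. Draw a card and show it $\rho$ times.

The values of $t$ in step 1 sum to less than $u/B$, so the probabilities are valid.

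### 3.1 Theoretical guarantees

**Theorem 2.** *For every $(p,\rho)$-regular learner, every family of cards and every horizon $T$, the policy $\pi$ of Algorithm 1 satisfies*
$$1-F(\pi)\le C_p\,\rho^{p+1}\Big(1-F^*+\frac1T\Big),$$
*where $C_p$ depends only on $p$.*

Algorithm 1 uses neither the outcomes nor the horizon, so one random sequence is competitive in expectation for all horizons. The theorem thus also bounds how much feedback can reduce forgetting when the memory model is known.

A constant factor is unavoidable. If one review gives permanent recall, then $nT(1-F+1/T)$ is the objective of min-sum set cover, which is NP-hard to approximate within any factor below 4 [4].

Theorem 2 is informative when $F^*$ is close to 1. The next result reaches down to the boundary in Theorem 1(a).

**Theorem 3.** *Fix $\epsilon\in(0,1/2]$, and suppose that $F^*\ge1/2+\epsilon$. One can compute in polynomial time a randomized non-adaptive policy whose utility is*

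- *$\Omega(\epsilon^5)$, if the learner is a standard HLR learner;*
- *at least a positive constant depending only on $\epsilon$ and $p$, if the learner is age-based of order $p$.*

The learners in Theorem 1(a) are both standard and age-based of order 1. Hence $1/2$ is the exact threshold for standard HLR learners, and for age-based learners of each order $p\ge1$.

### 3.2 Analysis for HLR memory model

For standard learners, the factor in Theorem 2 is an absolute constant, whatever the values of $a_i,b_i,c_i$. Theorem 1(c) shows that the assumption $b_i\ge0$ cannot simply be dropped from Theorems 2 and 3.

Below the threshold, an elementary teacher matches Theorem 1(b).

> **Algorithm 2 (Drill, then cycle).**
>
> 1. For each $K\in\{1,2,4,\dots\}$ with $K<2T$, give concept $i$ the weight $v_i(K)=\min\{1,\ 2K\,2^{c_i+a_iK}/T\}$. Choose $D_K=\max\{1,\lfloor T/(4K)\rfloor\}$ cards by greedy maximum coverage, repeating cards if necessary.
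> 2. Keep the $K$ whose deck covers the most weight.
> 3. Show each card of this deck $2K$ times in a row, then cycle through the deck. Stop at step $T$.

**Theorem 4.** *For standard HLR learners, Algorithm 2 has utility $\Omega(F^*/\log(2T))$.*

The greedy teacher of [1] has no comparable guarantee. It shows the card that most increases the objective, on the assumption that no further card will be shown.

**Proposition 5.** *There are standard HLR instances with singleton cards and $T=n^2$ on which the greedy teacher has utility at most $31/n$, while Algorithm 1 has utility $1-O(\log n/n)$.*

## 4 Related Work

**Spaced repetition and memory models.** HLR is due to Settles and Meeder [5], and the trace-sum model goes back to Anderson and Schooler [6]. Choffin et al. developed a memory model for multi-skill exercises [2] and scheduling heuristics for it [3]. Our regular learners allow bounded spacing effects. We make no claim for models in which spacing changes the decay exponent, such as [7].

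**Optimal scheduling with spaced repetition models.** The closest work is [1], from which we take the objective. Reddy et al. [8] study a queueing model of the Leitner system. Tabibian et al. [9] optimize the reviewing intensity of individual items, and Nioche et al. [10] study planning heuristics. These three works treat items as independent. Approximation algorithms are known for recharging bandits [11, 12] and pinwheel scheduling [13], where an action serves one item and does not make it more durable.

**Covering over time.** Min-sum set cover [4] and its generalization to covering requirements [14, 15] have overlapping sets but no decay. Algorithm 1 borrows its doubling scales from Bansal, Gupta and Krishnaswamy [14], and its $B/u$ sampling rate from the kernel of Bansal, Batra, Farhadi and Tetali [15]. What we add is the relaxation (1) and control of the whole list of ages. Lemma 7 is a discrete form of the one-sided Hardy–Littlewood maximal inequality.

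**Hardness of coverage.** Concave coverage objectives have constant approximation ratios [16], whereas the value of repeated reviews here is far from concave. Our reduction follows the Label Cover approach to coverage [17]. The use of logarithmically many sampling densities comes from the hardness of unique coverage [18]. Composing a game with a sampler is Moshkovitz's idea of fortification [19].

## 5 Conclusions

For standard HLR learners with overlapping cards, forgetting can be approximated within a constant factor, up to an additive $O(1/T)$. Utility has approximation ratio $\Theta(\log T)$ under the stated complexity assumption, and constant utility becomes efficiently attainable exactly when the optimum passes $1/2$.

These are worst-case results for known memory models, and our constants are large. The best constant in Theorem 2 and the best dependence on $\epsilon$ in Theorem 3 remain open. So does the case of mild penalties for failure, such as $b_i=-a_i$.

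## A List of Appendices

- Appendix B.1 proves the hardness results (Theorem 1).
- Appendix B.2 analyzes multiscale replay (Theorem 2).
- Appendix B.3 gives the teacher above the threshold (Theorem 3).
- Appendices B.4 and B.5 prove Theorem 4 and Proposition 5.

## B Proofs

We use two elementary facts throughout.

**(E1)** We have $\sum_{u\ge1}2^{-u/h}\le h/\ln 2\le2h$. Thus $k$ reviews of an HLR concept whose half-life stays at most $h$ contribute at most $2kh$ to $\sum_tg_i(t)$.

**(E2)** Suppose the $u$-th event in a sequence has probability at least $p_u$ given the past, where the $p_u$ are deterministic. Then fewer than $q$ of the events occur with probability at most $2^q\exp(-\frac12\sum_up_u)$. Indeed, their number $Z$ satisfies $\mathbb E\,2^{-Z}\le\prod_u(1-p_u/2)$, and Markov's inequality applies.

### B.1 Proof of Theorem 1

#### B.1.1 Notations and construction

We use two known results.

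**Label Cover** ([20, 21]; see [17] for regularity). An instance is a biregular bipartite graph $(U,V,E)$ of left degree $\Delta$, with a map $\pi_e:\Sigma\to\Gamma$ on each edge. Labels $\sigma\in\Sigma$ and $\gamma\in\Gamma$ on the endpoints of $e$ satisfy it if $\pi_e(\sigma)=\gamma$. For every integer $L\ge2$, a 3SAT formula of size $\nu$ can be converted in time $\nu^{O(\log L)}$ into an instance with $\Delta,|\Sigma|,|\Gamma|\le L^{O(1)}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $1/L$ fraction.

**Samplers** ([22]; see [23, Theorem 11]). For $0<\delta\le\eta<1$, there is an efficient map from seeds of $s+O(\log(1/\delta))$ bits to lists of $\mathrm{poly}(1/\eta,\log(1/\delta))$ points of $\{0,1\}^s$ with the following property. For every $f:\{0,1\}^s\to[0,1]$, the average of $f$ on the list is within $\eta$ of $\mathbb Ef$ for all but a $\delta$ fraction of the seeds.

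Fix a power of four $Q\ge4$, and put $\xi=1/(6(Q+1))$. Take the least $s$ with $2^s\ge2L|U|$, and map $\{0,1\}^s$ to $U$ by reduction modulo $|U|$. The image of the uniform distribution is within $1/(2L)$ of uniform in total variation.

Apply the sampler with $\eta=1/(2L)$ and $\delta=2^{-L-1}/L$. This gives a seed set $W$ and lists $u_1(w),\dots,u_r(w)\in U$ with $r=L^{O(1)}$. Add unused seed bits until $|W|\ge|V|\,2^{2L/\xi}$. Then $|W|$ is a power of two, and
$$\log|W|=O_Q(L+\log\nu\log L).$$

Let $P\ge|W|$, and let $X_w\in[0,2^{L+1}]$ be weights with sum at most $P$. For every $f:U\to[0,1]$,
$$\frac1P\sum_wX_w\cdot\frac1r\sum_{l=1}^rf(u_l(w))\le\mathbb E_{u\in U}f(u)+\frac2L.\tag{2}$$
This holds because the good seeds have error at most $1/L$, while the bad seeds contribute at most $\delta2^{L+1}=1/L$.

Each seed $w$ has $R=r\Delta$ *slots*, numbered $1,\dots,R$. A slot is a pair $(l,e)$, where $e$ is an edge at $u_l(w)$. The slot *ends at* the endpoint of $e$ in $V$.

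For each *level* $j\in[L]$, let $M_j$ be the power of two for which
$$\kappa_j:=\frac{R|W|}{|V|M_j}\in[2^j,2^{j+1}).$$
Then $M_j\ge R$ and $\kappa_{j+1}=2\kappa_j$. Let $\Omega_j$ be a pairwise independent family of maps $W\to[M_j]$ with uniform values. Truncating affine maps over one binary field gives such families, counted with multiplicity, of a common size at most $(2R|W|)^2$.

The instance is as follows.

- A **card** is a triple $(w,\sigma,\phi)\in W\times\Sigma^r\times[Q]$. It has *colour* $\phi$, and it gives slot $(l,e)$ the label $\pi_e(\sigma_l)$.
- A **concept** is a tuple $(j,v,\chi,\omega)$ with $j\in[L]$, $v\in V$, $\chi:\Gamma\to\{0,\dots,Q\}$ and $\omega\in\Omega_j$.
- A seed $w$ is **attached** to this concept if $\omega(w)\le R$ and slot number $\omega(w)$ of $w$ ends at $v$.
- The card $(w,\sigma,\phi)$ **contains** the concept if $w$ is attached to it and $\chi$ maps the label of that slot to $\phi$.

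A fixed seed is attached to a uniformly random concept of level $j$ with probability $R/(M_j|V|)=\kappa_j/|W|$.

#### B.1.2 The gap in review counts

**Lemma 6.** *(i) Suppose the formula is satisfiable. Then there are decks $\mathcal D_1,\dots,\mathcal D_Q$ of $|W|$ cards each, and a partition of the concepts into equal classes $0,\dots,Q$, such that $\mathcal D_\phi$ reviews only concepts of class $\phi$. Apart from an $O_Q(1/L)$ fraction of all concepts, each concept of level $j$ and class $\phi\neq0$ lies on at least $(1-\xi)\kappa_j$ cards of $\mathcal D_\phi$.*

*(ii) Suppose the formula is unsatisfiable, and fix any multiset of at most $Q|W|$ cards. Apart from an $O_Q(1/L)$ fraction of all concepts, each concept of level $j$ lies on at most $(1-3\xi)\kappa_j$ of these cards.*

*Proof of (i).* Fix a labeling that satisfies every edge, and let $\gamma_v$ be the label of $v$. For each seed, put in $\mathcal D_\phi$ the card of colour $\phi$ that uses this labeling. Give the concept $(j,v,\chi,\omega)$ the class $\chi(\gamma_v)$. It appears only in the deck of its class, once for each attached seed.

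Let $d_v$ be the total number of slots ending at $v$. Let $V'$ be the set of vertices with $d_v<(1-\xi/2)R|W|/|V|$, and let $\alpha=|V'|/|V|$. Apply (2) with $X_w=1$ and $P=|W|$, taking $f(u)$ to be the fraction of edges at $u$ that end outside $V'$. Biregularity gives
$$1-(1-\xi/2)\alpha\le1-\alpha+2/L,$$
so $\alpha\le4/(\xi L)$.

Fix $v\notin V'$ and choose $\omega$ at random. The number of attached seeds is a sum of pairwise independent indicators, with mean $d_v/M_j\ge(1-\xi/2)\kappa_j$. By Chebyshev's inequality, it is below $(1-\xi)\kappa_j$ with probability at most $8/(\xi^22^j)$. The average of this bound over $j$ is $O_Q(1/L)$. ∎

*Proof of (ii).* Put $P=Q|W|$, and let $X_w$ count the cards of the multiset with seed $w$. Fix a level $j$. Call a seed and its cards *light* if $X_w\le\kappa_j$. For a random concept of level $j$, let $Y$ count the light cards that contain it. We exclude three events.

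*Event 1: a seed that is not light is attached.* Its probability is at most $\sum_{w:X_w>\kappa_j}\kappa_j/|W|$. Since the $\kappa_j$ double, these probabilities sum over all levels to at most $\sum_w2X_w/|W|\le2Q$.

*Event 2: $Y>\mathbb E[Y\mid v,\chi]+\xi\kappa_j$.* Given $v$ and $\chi$, the contributions of different seeds to $Y$ are pairwise independent. The contribution of $w$ is at most $X_w$, and is zero unless $w$ is attached. Apply Chebyshev's inequality and average over $v$ and $\chi$. The probability is at most
$$\frac1{\xi^2\kappa_j^2}\sum_{w:X_w\le\kappa_j}X_w^2\,\frac{\kappa_j}{|W|}.$$
We have $\sum_{j:\kappa_j\ge X_w}X_w^2/\kappa_j\le2X_w$. These probabilities therefore sum over all levels to at most $2Q/\xi^2$.

*Event 3: $\mathbb E[Y\mid v,\chi]>(1-4\xi)\kappa_j$.* Count the pairs consisting of a light card of colour $\phi$ and one of its slots that ends at $v$ with label $\gamma$. Let $z(v,\gamma,\phi)$ be this count multiplied by $|V|/(RP)$, and set $z(v,\gamma,0)=0$. Write $z(v,\gamma)$ and $z(v)$ for the sums over the omitted arguments. Then
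$$\mathbb E[Y\mid v,\chi]=Q\kappa_j\sum_\gamma z(v,\gamma,\chi(\gamma)).\tag{3}$$

We apply (2) twice, with weight $X_w$ on light seeds and zero on the others.

First, let $V'=\{v:z(v)>1+\xi\}$ have density $\alpha$, and let $f(u)$ be the fraction of edges at $u$ that end in $V'$. We get $(1+\xi)\alpha\le\alpha+2/L$, so $\alpha\le2/(\xi L)$.

Second, give each $v$ a label maximizing $z(v,\gamma)$. Let $f(u)$ be the largest fraction of edges at $u$ that a single label of $u$ then satisfies. Soundness gives $\mathbb Ef\le1/L$, and hence
$$\mathbb E_v\max_\gamma z(v,\gamma)\le3/L.\tag{4}$$

For $v\notin V'$ and random $\chi$, the sum in (3) has independent terms. Its mean is at most $(1+\xi)/(Q+1)$, and its variance is at most $\sum_\gamma z(v,\gamma)^2\le(1+\xi)\max_\gamma z(v,\gamma)$. We use Chebyshev's inequality, (4), and the bound on $\alpha$. Except with probability $O_Q(1/L)$ over $v$ and $\chi$, the sum is at most $(1+\xi)/(Q+1)+\xi/Q$. In that case
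$$\mathbb E[Y\mid v,\chi]\le\big((1-6\xi)(1+\xi)+\xi\big)\kappa_j\le(1-4\xi)\kappa_j.$$

Averaged over the $L$ levels, each of the three events thus has probability $O_Q(1/L)$. Outside them, the concept lies on at most $(1-3\xi)\kappa_j$ cards. ∎

#### B.1.3 Proof of parts (a) and (b)

Set $T=Q|W|$, so that $T^{-\xi}\le2^{-2L}$. Give each concept of level $j$ the rational parameters
$$a=b=\frac{\log_2T}{(1-2\xi)\kappa_j},\qquad c=0.$$
After at least $(1-\xi)\kappa_j$ reviews, its half-life is at least $T^{1+\xi}$. After at most $(1-3\xi)\kappa_j$ reviews, its half-life is at most $T^{1-\xi}$.

If the formula is satisfiable, show $\mathcal D_1,\dots,\mathcal D_Q$ in order. A non-exceptional concept of class $\phi\ne0$ has recall at least $1-T^{-\xi}$ during the last $(Q-\phi)|W|$ steps. Therefore
$$F^*\ge\frac1{Q+1}\sum_{\phi=1}^Q\frac{Q-\phi}Q-O_Q(1/L)=\frac12-\frac1{Q+1}-O_Q(1/L).$$

If the formula is unsatisfiable, apply Lemma 6(ii) to any realized sequence. By (E1), each non-exceptional concept has average recall at most $2\kappa_jT^{-\xi}\le2^{2-L}$. Hence $F^*=O_Q(1/L)$.

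Choose $Q\ge2/\epsilon$. For a sufficiently large constant $L$, the reduction takes polynomial time, which proves (a). For $L=\lceil\log^2\nu\rceil$, it takes time $2^{\mathrm{polylog}\,\nu}$ and has $\log T=O_Q(L)$, which proves (b). ∎

#### B.1.4 Proof of part (c)

Use the same cards and concepts, with $T=Q^3|W|$ and $h_0=\sqrt Q\,|W|$. At level $j$, set
$$a=1/\kappa_j,\qquad b=-T-\log_2(h_0T),\qquad c=\log_2h_0-b.$$
The first review of a concept, at step $t_1$, fails and leaves half-life $h_0$. Call the concept *alive* from then until its second failure. After a second failure, its half-life stays at most $1/T$, so its recall stays at most $2^{-T}$.

Let $N(t)$ count the reviews through step $t$. While the concept is alive, its half-life is $h(t)=h_02^{(N(t)-1)/\kappa_j}$. For $t\ge t_1$, define
$$I(t)=\sum_{s=t_1}^t\frac1{h(s)},\qquad M(t)=\mathbf 1[\text{alive at }t]\;g(t)\,2^{I(t)},$$
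and put $M(t)=1$ for $t<t_1$.

We have $M(t_1)=1$, and a step without a review leaves $M$ unchanged. If the concept is alive and is reviewed at step $t+1$, then $M(t+1)$ equals $2^{I(t)}$ with probability $g(t)$, and is zero otherwise. So $M$ is a martingale, and $\mathbb EM(t)=1$ under every policy.

*Satisfiable case.* Make $Q$ passes through $\mathcal D_1$, then $Q$ passes through $\mathcal D_2$, and so on. This takes $T/Q$ steps. Continue with any fixed sequence.

Consider a non-exceptional concept of nonzero class. After $l$ passes through its deck, $h(t)\ge h_02^{l/3}$, because $\kappa_j\ge2$ and $\xi\le1/6$. Thus
$$I(T)\le\sum_{l\ge0}\frac{|W|}{h_02^{l/3}}+\frac T{h_02^{Q/3}}=O(Q^{-1/2}).$$
Here $I$ is deterministic, so $\mathbb Eg(t)\ge2^{-I(t)}$ for $t\ge t_1$. It follows that $F^*\ge1-O(Q^{-1/2})-O_Q(1/L)$.

*Unsatisfiable case.* Consider windows of $Q|W|$ steps, starting every $Q|W|/2$ steps and truncated at $T$. There are $2Q^2$ of them. By Lemma 6(ii), in every realized sequence all but an $O_Q(1/L)$ fraction of the concepts have at most $\kappa_j$ reviews in every window.

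For such a concept, $h(t)\le2h_0$ during the $Q|W|/2$ steps starting at $t_1$, since these steps lie in one window. At every later step $I(t)\ge\sqrt Q/4$, and so $g(t)\le2^{-\sqrt Q/4}M(t)+2^{-T}$. Taking expectations gives
$$F^*\le O_Q(1/L)+\frac1{2Q^2}+2^{-\sqrt Q/4}+2^{-T}.$$
Choosing first $Q$ and then $L$ as large constants proves (c). ∎

### B.2 Proof of Theorem 2

By (G1), $\psi_i(k,t)$ is nonincreasing in $k$. By (G2) and Bernoulli's inequality,
$$\psi_i(k,\lambda t)\le\lambda^p\psi_i(k,t)\qquad\text{for }\lambda\ge1.\tag{5}$$
Write $\mathcal T=\{2,4,8,\dots\}\cap[1,T]$.

#### B.2.1 A lower bound for every teacher

**Lemma 7.** *Suppose concept $i$ is reviewed at most $k$ times in steps $1,\dots,t$, and let $D>0$. Then $1-G_i(A)\ge\psi_i(k,D)$ at all but at most $D$ of these steps.*

*Proof.* The case $k=0$ is immediate. Otherwise, call a step *crowded* if $A_q<qD/k$ for some $q\le|A|$. At any other step, the claim follows from (G1).

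At a crowded step, the interval formed by the last $A_q$ steps contains $q$ reviews. Its length is therefore less than $D/k$ times the number of reviews in it. Select such an interval for the last crowded step, and repeat with the last crowded step before that interval. The selected intervals are disjoint and cover all crowded steps. They contain at most $k$ reviews, so their total length is at most $D$. ∎

**Lemma 8.** $nT(1-F^*)\ge4^{-p-1}\sum_{t\in\mathcal T}t\Lambda_t$.

*Proof.* Fix any policy and $t\in\mathcal T$. Let $K_i$ be the random number of reviews of $i$ in the first $t$ steps. Lemma 7 with $D=t/4$, together with (R1) and (5), gives
$$\sum_{t/2<\tau\le t}(1-g_i(\tau))\ge\frac t4\,\psi_i(K_i,t/4)\ge4^{-p-1}\,t\,\psi_i(K_i,t).$$
Let $x_j$ be the expected number of times card $j$ is shown in the first $t$ steps. Then $x$ is feasible for (1), and $\mathbb EK_i=\sum_{j:i\in S_j}x_j$. Jensen's inequality gives $\sum_i\mathbb E\psi_i(K_i,t)\ge\Lambda_t$. The intervals $(t/2,t]$ are disjoint, so we may sum over $t$. ∎

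#### B.2.2 An upper bound for multiscale replay

Fix a concept and drop its index. For $t\in\mathcal T$, let $\mu_t$ be the sum of $x^t_j$ over the cards that contain it, and put $k_t=\lfloor2\mu_t\rfloor\le2t$. Also put $k_1=0$.

The envelope $\breve\psi(\mu_t,t)$ equals $\mathbb E\psi(K,t)$ for some nonnegative integer random variable $K$ with mean $\mu_t$. Markov's inequality gives $\Pr[K\le k_t]\ge1/2$. Hence
$$\psi(k_t,t)\le2\breve\psi(\mu_t,t)\qquad\text{for }t\in\mathcal T.\tag{6}$$

**Lemma 9.** *Under Algorithm 1,*
$$\sum_{\tau=1}^T\mathbb E(1-g(\tau))\le O_p(\rho^{p+1})\Big(1+\sum_{t\in\mathcal T}t\,\psi(k_t,t)\Big).$$

*Proof.* For $t\in\mathcal T$, each drill $u\ge2Bt$ is effective with conditional probability at least $B\mu_t/(2u)\ge Bk_t/(4u)$. By (E2), for every set $J$ of such drills,
$$\Pr[\text{fewer than $q$ drills in $J$ are effective}]\le2^q\exp\Big(-\frac{Bk_t}8\sum_{u\in J}\frac1u\Big).\tag{7}$$

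Steps before $4B\rho$ contribute at most $4B\rho$. Now fix $s\ge4B$ with $s\rho\le T$. Let $\ell_s$ be the largest value of $1-g(\tau)$ over the steps $\tau\le T$ with $s\rho\le\tau<(s+1)\rho$.

Let $N$ count the effective drills among the first $s$. If the $q$-th most recent of them has index $u$, put $D_q=s-u+1$. Throughout the steps just described, the ages in (R2) satisfy $A'_q\le2\rho D_q$.

For each $t\in\{1,2,4,\dots\}$ with $t\le s/(4B)$, let $\mathcal E_t$ be the event that $t$ is the largest such number with $k_t\le N$. These events partition the probability space, because $k_1=0$. Fix $t$, and put $r=s/(4Bt)\ge1$ and $k=k_t$.

*Step 1: small scales are rarely needed.* If $r\ge2$, then $\mathcal E_t$ implies $N<k_{2t}$, and in particular $k_{2t}\ge1$. Apply (7) at scale $2t$ to the drills $4Bt,\dots,s$, for which $\sum1/u\ge\ln r$. The probability is at most $(2r^{-B/8})^{k_{2t}}\le2r^{-B/8}$. Hence, for all $r\ge1$,
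$$\Pr[\mathcal E_t]\le(2/r)^{B/8}.\tag{8}$$

*Step 2: the effective drills are recent.* If $N\ge k\ge1$, define
$$\lambda=\max\Big\{1,\ \max_{q\le k}\frac{kD_q}{qs}\Big\},$$
and otherwise put $\lambda=1$.

Suppose $\lambda>y\ge1$. Then for some $q\le k$, the number $z=yqs/k$ satisfies $2\le z<D_q\le s$. The last $\lceil z/2\rceil$ drills therefore include fewer than $q$ effective ones. Their indices exceed $s/2\ge2Bt$, and the reciprocals of these indices sum to at least $yq/(2k)$. By (7) and a union bound,
$$\Pr[\lambda>y]\le\sum_{q\ge1}2^qe^{-Byq/16}\le4e^{-2y}.$$
Thus $\mathbb E\lambda^{2p}=O_p(1)$.

*Step 3: combining the bounds.* On $\mathcal E_t$, we have $A'_q\le2\rho\lambda s\cdot q/k$ for all $1\le q\le k$. By (R2), (G1) and (5),
$$\ell_s\le\psi(k,2\rho\lambda s)\le(8B\rho\lambda r)^p\,\psi(k,t).$$
Apply the Cauchy–Schwarz inequality, (8), and $B/16\ge p+2$. This gives
$$\mathbb E[\ell_s\mathbf 1_{\mathcal E_t}]\le O_p(\rho^p)\,r^{-2}\,\psi(k_t,t).$$
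For fixed $t$, we have $\sum_{s\ge4Bt}(4Bt/s)^2\le1+4Bt$. Each $s$ accounts for at most $\rho$ steps, and $\psi(k_1,1)\le1$. Summing over $s$ and $t$ proves the lemma. ∎

Summing Lemma 9 over the concepts and using (6), we get
$$nT(1-F(\pi))\le O_p(\rho^{p+1})\Big(n+\sum_{t\in\mathcal T}t\Lambda_t\Big).$$
Lemma 8 now gives Theorem 2. ∎

### B.3 Proof of Theorem 3

Suppose first that $T<2^{10}/\epsilon^2$. For age-based learners, enumerate all $m^T$ sequences. For HLR learners, Theorem 4 already gives utility $\Omega(1/\log(2/\epsilon))$. From now on, assume $T\ge2^{10}/\epsilon^2$.

#### B.3.1 A relaxation

Let $N_i(t)$ count the reviews of $i$ through step $t$. For $0\le k\le T$, we define numbers $w_i(k)$ such that every policy satisfies
$$\frac1T\,\mathbb E\sum_{t:\,N_i(t)\le k}g_i(t)\le w_i(k).\tag{9}$$

For an age-based learner, Lemma 7 allows us to take
$$w_i(k)=\epsilon/8+1-\psi_i(k,\epsilon T/8).$$

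For an HLR learner, let $H_k$ be the random half-life of concept $i$ after its first $k$ reviews, when these occur at consecutive steps. Its distribution can be computed by dynamic programming over the number of successes. Take
$$w_i(k)=\mathbb E\min\{1,\ 2kH_k/T\}.$$

To verify (9) in this case, let the $q$-th review succeed when an independent uniform variable $U_q$ is at most the current recall probability. Since $a_i\ge b_i$, for fixed $U_q$ the new half-life is nondecreasing in the old half-life and nonincreasing in the time since the last review. Since $b_i\ge0$, no review decreases the half-life. By induction, the half-life after $q\le k$ reviews is at most $H_q\le H_k$ under any policy. Then (E1) gives (9).

For a distribution $y$ on cards, write $r_i=\sum_{j:i\in S_j}y_j$. Define the concave piecewise linear function
$$\Phi_i(r)=\min\Big\{1,\ \min_{0\le k\le T}\Big(w_i(k)+\frac{r(T+1)}{2(k+1)}\Big)\Big\}.$$

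We claim that $\max_y\sum_i\Phi_i(r_i)\ge nF^*$. Given an optimal policy, take
$$y_j=\frac2{T(T+1)}\sum_{s=1}^T(T-s+1)\Pr[\text{card $j$ is shown at step }s].$$
Then $\mathbb E\sum_tN_i(t)=r_iT(T+1)/2$. The number of steps with $N_i(t)>k$ is at most $\sum_tN_i(t)/(k+1)$. Together with (9), this bounds the expected average recall of $i$ by $\Phi_i(r_i)$, which proves the claim.

Compute a maximizing $y$ by linear programming. Since $\Phi_i\le1$ and $F^*\ge1/2+\epsilon$, at least $\epsilon n$ concepts have $\Phi_i(r_i)\ge1/2+\epsilon/2$. Fix one of them, and put
$$r=r_i,\qquad k=\Big\lfloor\frac{r(T+1)}{1+\epsilon/2}\Big\rfloor\le T.$$
Then $r(T+1)/(2(k+1))\le1/2+\epsilon/4$. Consequently,
$$w_i(k)\ge\epsilon/4\qquad\text{and}\qquad r\ge k/(2T).\tag{10}$$

For an HLR learner, (10) forces $k\ge1$. For an age-based learner with $k=0$, it gives $G_i(\emptyset)\ge\epsilon/8$, so the concept always has recall at least $\epsilon/8$. We may therefore assume $k\ge1$.

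#### B.3.2 The policy

Put $\beta=\lceil16/\epsilon\rceil$ and $J=\lfloor(1-\epsilon/16)T/\beta\rfloor$. The policy has two stages.

1. Draw $J$ cards independently from $y$, and show each one $\beta$ times in a row.
2. At every remaining step, show a new independent draw from $y$.

Our assumption on $T$ gives $\beta\le\epsilon T/16$. Hence
$$J(\beta-1)\ge(1-3\epsilon/16)T\ge\frac{T+1}{1+\epsilon/2},$$
and so $rJ(\beta-1)\ge k$.

The number $Z$ of first-stage draws that contain the concept is binomial with mean $rJ\ge1/\beta$. A binomial variable with mean greater than one is at least its mean with probability greater than $1/4$ [24]. If $rJ\le1$, then $\Pr[Z\ge1]\ge rJ/2$. In both cases, the event $\mathcal A=\{Z\ge rJ\}$ has probability at least $1/(2\beta)$. On $\mathcal A$, the first stage contains at least $k$ reviews of the concept that immediately follow another of its reviews.

Call a step *late* if the $\lceil\epsilon T/32\rceil$ steps ending with it all belong to the second stage. There are at least $\epsilon T/32$ late steps.

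*HLR learners.* Condition on first-stage cards for which $\mathcal A$ holds. Couple the first review, and $k-1$ of the immediate repetitions, with the $k$ reviews that define $H_k$. The other reviews cannot decrease the half-life. So the half-life at the end of the first stage stochastically dominates $H_k$.

By (10), $H_k\ge\epsilon T/(16k)$ with probability at least $\epsilon/8$. Half-lives are also at least one. Hence, with probability at least $\epsilon/8$, the half-life is at least $d=\lceil\epsilon T/(32k)\rceil$ throughout the second stage.

At a late step, the last $d$ steps contain a review with probability at least $1-e^{-rd}\ge\epsilon/128$, independently of the first stage. In that case the recall is at least $1/2$. The expected average recall of the concept is therefore at least
$$\frac1{2\beta}\cdot\frac\epsilon8\cdot\frac\epsilon{128}\cdot\frac12\cdot\frac\epsilon{32}=\Omega(\epsilon^4).$$
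There are at least $\epsilon n$ such concepts, so the utility is $\Omega(\epsilon^5)$.

*Age-based learners.* Fix a late step. For $1\le q\le\epsilon k/512$, the last $\lceil16qT/k\rceil$ steps belong to the second stage, and they contain at least $8q$ reviews in expectation. We have $\sum_{q\ge1}2^qe^{-4q}<1/2$. So by (E2), with probability at least $1/2$, we have $A_q\le32qT/k$ for all these $q$. This event depends only on the second stage.

On $\mathcal A$, we also have $A_q\le T$ for all $q\le k$. With probability at least $1/(4\beta)$, therefore, $A_q\le(512T/\epsilon)\,q/k$ for all $q\le k$.

By (10), $1-\psi_i(k,\epsilon T/8)\ge\epsilon/8$. On the event just described, (G1) and (G2) give
$$g_i\ge1-\psi_i(k,512T/\epsilon)\ge(\epsilon/8)^{(4096/\epsilon^2)^p}.$$
Summing over the late steps and the $\epsilon n$ concepts completes the proof. ∎

### B.4 Proof of Theorem 4

Let $\mathrm{Cov}_K$ be the largest total weight $v_i(K)$ that $D_K$ cards can cover.

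*An upper bound on $F^*$.* Fix any realized history. Let $I_K$ be the set of concepts whose number of reviews lies in $(K/2,K]$. By (E1), each $i\in I_K$ has average recall at most $v_i(K)$.

Sample $D_K\ge T/(8K)$ steps independently and uniformly. Their cards cover each $i\in I_K$ with probability at least $1-e^{-1/16}\ge1/17$. Hence $\sum_{i\in I_K}v_i(K)\le17\,\mathrm{Cov}_K$. Unreviewed concepts contribute nothing, so
$$nF^*\le17(\log_2T+2)\max_K\mathrm{Cov}_K.$$

*The value of a deck.* Greedy maximum coverage attains at least $(1-1/e)\mathrm{Cov}_K$ [25]. It remains to show that each covered concept has expected average recall at least $v_i(K)/32$.

If $4K>T$, the deck is a single card, and its concepts have recall at least $1/2$ at every step.

Otherwise, put $D=D_K\le T/(4K)$. The initial repetitions take at most $T/2$ steps. A covered concept receives $2K-1$ immediate repetitions, each of which succeeds with conditional probability at least $1/2$. With probability at least $1/2$, at least $K$ of them succeed. Its half-life then stays at least $h=2^{c_i+a_iK}\ge1$.

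The cycle reaches its card by step $3T/4$, and returns to it every $D$ steps. The average recall over each period is at least
$$\frac1D\sum_{u=1}^D2^{-u/h}\ge\frac{\min\{D,\lfloor h\rfloor\}}{2D}\ge\frac14\min\Big\{1,\frac hD\Big\}\ge\frac{v_i(K)}4.$$
The same bound holds for an incomplete last period, because the terms decrease. The expected average recall is therefore at least $\frac12\cdot\frac14\cdot\frac14\,v_i(K)$. ∎

### B.5 Proof of Proposition 5

Give 16 concepts the parameters $(a,b,c)=(0,0,4)$, and call them *decoys*. Give the other $n-16$ concepts the parameters $(1,1,0)$. Measure marginal gains in units of $1/(nT)$.

The first review of a concept that is not a decoy gains at most $\sum_{u\ge1}2^{-u/2}<3$. At any step, some decoy has not been shown in the previous 15 steps. If at least 16 steps remain, showing it gains at least $\frac12\sum_{u=1}^{16}2^{-u/16}\ge4$. The greedy teacher thus shows only decoys until the last 15 steps. It reviews at most 31 concepts, so its utility is at most $31/n$.

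On the other hand, a teacher can review each of the other concepts $\lceil2\log_2T\rceil$ times. This takes $O(n\log n)$ steps and gives each a half-life of at least $T^2$. With $T=n^2$, it follows that $F^*\ge1-O(\log n/n)$. Theorem 2 then gives the claim for Algorithm 1. ∎
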